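\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\curv}{\operatorname{curv}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

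\title{Coverage Error of Smooth Confidence Bands for\\ Optimal Transport Maps on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close to its nominal level a uniform confidence band for a one-dimensional optimal transport map can be when its boundaries have to be smooth. The two samples have comparable sizes that sum to $N$. The densities are $\beta$-H\"older, $0<\beta<1$, and bounded below on the intervals of interest. Consider bands of width $O(N^{-1/2})$ whose boundaries have second derivatives bounded by $M=N^\mu$, where $0\le\mu<(1-\beta)/(1+\beta)$. We prove that every such band has worst-case coverage error at least
\[
\min\big\{(NM^2)^{-1/6},\ N^{1/2}M^{-(1+\beta)/(1-\beta)}\big\},
\]
up to logarithmic factors. If $\mu<(1-\beta)/(2+2\beta)$, no such band is valid at all. Above that threshold a randomized band attains the bound up to logarithms, provided that $\beta\le0.72$ or that the bound is at least $N^{-1/3}$. For $1/2\le\beta<1$, the Gaussian-kernel bootstrap band of Ponnoprat, Okano and Imaizumi lies where the two branches meet. Its worst-case coverage error is $N^{-1/(4\beta+2)}$ up to logarithms, and no other bounded critical value improves this exponent.
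\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be continuous distributions on $\R$. For any convex cost, the Monge problem of moving $P$ to $Q$ is solved by the optimal transport (OT) map
\[
T_0=F_Q^{-1}\circ F_P .
\]
Given samples from $P$ and $Q$ with $N$ observations in total, a uniform confidence band is a pair of random curves meant to enclose $T_0$ on an interval with probability $1-\alpha$. We study the \emph{coverage error}, which is the absolute difference between $1-\alpha$ and the true probability of enclosing $T_0$.

Two kinds of bands are available. The rank bands of \cite{DS,Sw} have a coverage probability over the whole line that does not depend on $P$ or $Q$, but their boundaries are step functions. Ponnoprat, Okano and Imaizumi \cite{POI} build a band from kernel estimators and a smoothed bootstrap, and they count its smoothness among its main advantages. They prove that its coverage error tends to zero, without a rate. They name higher-order approximations and the choice of bandwidth as the two directions for improvement.

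We show that smoothness of the band itself limits the accuracy of its coverage. The size of the limit is set by the curvature of the boundaries, whatever method is used to compute them. Our results are the following, with logarithmic factors ignored.
\begin{itemize}
\item For $\beta$-H\"older densities with $0<\beta<1$, we bound from below the worst-case coverage error of every band of width $O(N^{-1/2})$ and curvature at most $M$ (Theorem~\ref{thm:lower}). The bound has two branches, and it covers all $M$ up to the point where it reaches $N^{-1/2}$.
\item We construct a randomized band with the same first-order width as the band of \cite{POI} (Theorem~\ref{thm:upper}). For $\beta\le0.72$ it attains the lower bound at all curvature exponents strictly between the threshold for validity and that point. For $0.72<\beta<1$ it does so as long as the bound is at least $N^{-1/3}$.
\item For $1/2\le\beta<1$ and the Gaussian kernel, the band of \cite{POI} has worst-case coverage error $N^{-1/(4\beta+2)}$ (Theorem~\ref{thm:kernel}). No other bounded critical value improves on this, so iterating the bootstrap or adding a higher-order correction to the critical value cannot help. Nor can any other band of the same order of width and curvature.
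\end{itemize}

The lower bound rests on a geometric fact. A smooth boundary cannot enter the troughs of a fine ripple in $T_0$, so it reacts only to the height of the highest crests. The data reveal only the low-order moments of the crest heights. The upper bound must handle longer ripples, which the boundary can follow. Their average effect turns out to be a quadratic functional of $T_0'$, because smooth solutions of Burgers' equation conserve energy, and so it can be removed.

\subsection{Related Studies}

Inference for OT maps is surveyed in \cite{BMW}. The closest work is \cite{POI}. Smooth bands have also been built for ROC curves \cite{HHZ} and for distribution functions \cite{WCY,AAS}. These papers prove asymptotic or conservative validity. Lower bounds for nonparametric confidence sets, such as \cite{Low,GW}, concern width. Coverage error is usually studied through Edgeworth expansions \cite{Hall} or Gaussian approximation \cite{CCK}. Its worst case over a class of distributions is the criterion of \cite{HJ,CCF}, which treat intervals for a scalar parameter. We know of no earlier result that relates coverage error to the smoothness of a band.

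Several of our tools are borrowed. Priors with matching moments come from the estimation of non-smooth functionals \cite{LNS,CL}, and our two priors are the classical Chebyshev quadrature rules. The exponent $1/6$ reflects the cube-root scaling of Brownian motion near a parabola \cite{DaS}. Estimating a quadratic functional from split samples is a standard device \cite{BR}. For the Hopf--Lax formula and Burgers' equation, see \cite{Ev}.

\subsection{Notation}

We write $\Lambda=\log N$, and $\|\cdot\|$ for the supremum norm. The symbol $\tO(x)$ denotes a quantity bounded in absolute value by $C\Lambda^Cx$. Constants $c,C>0$ depend only on the fixed parameters and the fixed smooth functions introduced below, and $N$ is always large. An event holds \emph{with high probability} if it fails with probability $\tO(N^{-5})$, uniformly over the distributions considered. For $0<\beta\le1$, $[f]_\beta$ is the H\"older seminorm. For $\beta>0$ and $j=\lceil\beta\rceil-1$, we put $\|f\|_{C^\beta}=\max_{i\le j}\|f^{(i)}\|+[f^{(j)}]_{\beta-j}$. Finally, $\sigma(u)=\sqrt{u(1-u)}$, and $Z=\mathbb G/\sigma$ for a Brownian bridge $\mathbb G$.

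\subsection{Paper Organization}

Section~\ref{sec:setting} states the problem. Section~\ref{sec:method} constructs the band used for the upper bound. Section~\ref{sec:theory} gives the theorems and outlines their proofs, and Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Samples and Distributions}

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. Put $N=n+m$, and assume $\kappa\le n/N\le1-\kappa$ for a fixed $\kappa>0$. The level $\alpha\in(0,1)$ is fixed, and the interval of inference is normalized to $[0,1]$. The following class is a uniform version of the assumptions in \cite{POI}.

\begin{definition}
The class $\cH(\beta,L)$ consists of the pairs $(P,Q)$ whose densities satisfy $\|f_P\|_{C^\beta}\le L$ and $\|f_Q\|_{C^\beta}\le L$ on $\R$, with $f_P\ge1/L$ on $[0,1]$ and $f_Q\ge1/L$ on $[T_0(0),T_0(1)]$.
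\end{definition}

On this class the densities exceed $1/(2L)$ on neighborhoods of fixed size of the two intervals. In particular, $[F_P(0),F_P(1)]$ has length at least $c$ and lies in $[c,1-c]$. Define
\[
s(x)=\sqrt{\frac Nn+\frac Nm}\;\frac{\sigma(F_P(x))}{f_Q(T_0(x))},
\]
and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{x\in[0,1]}|Z(F_P(x))|$.

\subsection{Curvature and Coverage Error}

A band $\cC=[\lc,\uc]$ is a pair of functions on $[0,1]$ that depend on the data and possibly on independent randomness. We write $T_0\in\cC$ when $\lc\le T_0\le\uc$ on $[0,1]$. The \emph{curvature} $\curv(\cC)$ is the larger of the Lipschitz constants of $\lc'$ and $\uc'$. It is infinite if a boundary is not differentiable. Fix $W>0$. We consider bands that satisfy
\begin{equation}\label{eq:admissible}
\Pr\big(\curv(\cC)>M\big)\le\frac1N,
\qquad
\Pr\Big(\|\uc-\lc\|>\frac W{\sqrt N}\Big)\le\frac{1-\alpha}2 .
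\end{equation}
Some restriction on width is needed, since otherwise one could toss a coin to choose between a very wide band and a useless one. Our object of study is
\[
\cE_N(M)=\inf_{\cC}\ \sup_{(P,Q)\in\cH(\beta,L)}\big|\Pr(T_0\in\cC)-(1-\alpha)\big| ,
\]
where the infimum is over the bands that satisfy \eqref{eq:admissible} on $\cH(\beta,L)$. For $0<\beta<1$, put
\begin{gather*}
e_N(M)=\min\big\{(NM^2)^{-1/6},\ N^{1/2}M^{-(1+\beta)/(1-\beta)}\big\},\\
\mu_0=\frac{1-\beta}{2+2\beta},\qquad \mu_*=\frac{1-\beta}{1+2\beta},\qquad \mu_1=\frac{1-\beta}{1+\beta}.
\end{gather*}
The first term of $e_N(M)$ is the smaller one when $M\le N^{\mu_*}$. We have $e_N(N^{\mu_*})=N^{-1/(4\beta+2)}$ and $e_N(N^{\mu_1})=N^{-1/2}$.

\subsection{The Kernel Band}

Let $\hat f_P,\hat f_Q$ be Gaussian kernel density estimators with deterministic bandwidths of order $r$, and let $\hat F_P,\hat F_Q$ be their distribution functions. Substituting them into $T_0$ and $s$ gives $\hat T$ and $\hat s$. The band of \cite{POI} is
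\begin{equation}\label{eq:kernelband}
\hat T\pm\hat q\,\hat s/\sqrt N ,
\end{equation}
with $r=N^{-1/(2\beta+1)}$. Its \emph{bootstrap critical value} $\hat q$ is the conditional $(1-\alpha)$-quantile of $\sqrt N\|(\hat T^*-\hat T)/\hat s\|$. Here $\hat T^*$ is the empirical OT map between samples of sizes $n$ and $m$ drawn from $\hat F_P$ and $\hat F_Q$.

\section{Methodology}\label{sec:method}

Let $0<\beta<1$ and $M=N^\mu$ with $\mu_0<\mu<\mu_1$. We start from a slightly conservative smooth band and give it a few shallow parabolic indentations, which we call \emph{teeth}. The map will leave the band only if it crosses a tooth, so only the teeth have to be calibrated.

Let $K$ be a smooth symmetric probability density supported on $[-1,1]$, and let $K_r(x)=K(x/r)/r$. Put
\begin{gather*}
\bar M=M/\Lambda,\qquad h=(M/\Lambda^3)^{-1/(1-\beta)},\qquad r=\max\{h,N^{-1/(2\beta+1)}\},\\
k=\lceil\Lambda^4\rceil,\qquad \lambda=\Lambda^{-3},\qquad R=(M\sqrt N)^{-1/2}.
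\end{gather*}
Split each sample into a \emph{pilot} part with a fraction $1/\Lambda$ of the observations, $2k$ \emph{auxiliary} parts with a fraction $1/(k\Lambda)$ each, and a \emph{main} part with the rest. If the main parts have sizes $n'$ and $m'$, put $\nu=n'm'/(n'+m')$.

\subsection{Pilot Coordinates}

Let $\bar F_P,\bar F_Q$ be the empirical distribution functions of the pilot parts, convolved with $K_r$. Replace each remaining $X_j$ by $\bar F_P(X_j)$ and each remaining $Y_j$ by $\bar F_Q(Y_j)$. In the new coordinates the OT map is $\id+g$ on $\cU=[\bar F_P(0),\bar F_P(1)]$, where
\[
g=\bar F_Q\circ T_0\circ\bar F_P^{-1}-\id .
\]
Let $\tilde G_P,\tilde G_Q$ be the empirical distribution functions of the transformed main parts. A smooth estimate of $g$ is $\check g=K_{N^{-1/4}}*(\tilde G_P-\tilde G_Q)$.

\subsection{Placing the Teeth}

Divide $\cU$ into $k$ equal cells. Let $w_i$ be $K$ rescaled to the middle half of cell $i$, and draw $u_i\sim w_i$ independently. Put $\eps_i=(-1)^i$ and $p_i(u)=\bar M(u-u_i)^2/2$. Tooth $i$ asserts that $\eps_ig\le t_i+p_i$, for a level $t_i$ that we now define.

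The statistic
\[
D_i(u,t)=\eps_i\big\{\tilde G_Q(u+\eps_it)-\tilde G_P(u)\big\}
\]
is nondecreasing in $t$ and is centered at $t=\eps_ig(u)$. There are two cases.

\emph{Case I: $\mu\le\mu_*$.} We scan along the tooth:
\[
D_i(t)=\inf_{|u-u_i|\le R}D_i\big(u,t+p_i(u)\big),\qquad A_i(t)=0 .
\]

\emph{Case II: $\mu>\mu_*$.} We use only the tip of the tooth and estimate a correction:
\[
D_i(t)=D_i(u_i,t),\qquad
A_i(t)=\frac1{2\bar M}\prod_{j\in\{2i-1,\,2i\}}\big\{\hat\phi_{P,j}(u_i)-\hat\phi_{Q,j}(u_i+\eps_it)\big\}.
\]
Here $\hat\phi_{P,j}$ and $\hat\phi_{Q,j}$ are the density estimators with kernel $K_h$ computed from the $j$th transformed auxiliary parts.

Let $\Phi(x)=1/(1+e^{-x})$ be the logistic distribution function. For $\mathbf u=(u_1,\dots,u_k)$ and $d\in\R^k$, define
\[
\Pi_{\mathbf u}(d)=\E_Z\prod_{i=1}^k\Phi\Big(\frac{z-\eps_iZ(u_i)-d_i}\lambda\Big).
\]
The critical value $z$ is the unique number with $\E_{\mathbf u}\Pi_{\mathbf u}(0)=1-\alpha$. It depends on the data only through $\cU$. Set
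\[
S_i=\frac1\lambda\Big(\frac{\sqrt\nu\,D_i}{\sigma(u_i)}-z\Big),\qquad
a_i=\frac{\sqrt\nu\,A_i}{\lambda\,\sigma(u_i)},\qquad
\Psi_i=\Phi(S_i)-a_i\Phi'(S_i),
\]
all regarded as functions of $t$. With independent variables $V_i$ uniform on $(0,1)$, the level is
\[
t_i=\inf\{t\ge-N^{-1/4}:\Psi_i(t)\ge V_i\}.
\]

\subsection{Construction of the Band}

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported on $[-2,2]$. For $\eps=\pm1$, put
\[
b^0_\eps=\eps\check g+\frac{(z+\Lambda^{-1})\sigma}{\sqrt\nu},\qquad
b_\eps=b^0_\eps+\sum_{i:\,\eps_i=\eps}\chi\Big(\frac{\cdot-u_i}R\Big)\big(t_i+p_i-b^0_\eps\big).
\]
The band is
\begin{equation}\label{eq:band}
\lc=\bar F_Q^{-1}\circ(\id-b_{-1})\circ\bar F_P,\qquad
\uc=\bar F_Q^{-1}\circ(\id+b_{+1})\circ\bar F_P .
\end{equation}
All steps are well defined with high probability. If one is not, we return $\lc=\uc=0$.

\section{Theoretical Result}\label{sec:theory}

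\subsection{Optimal Coverage Error}

The constant $L_0(\beta)$ below ensures that the class contains a fixed smooth pair and the perturbations of it that we use.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\beta<1$, $L\ge L_0(\beta)$ and $W>0$. For large $N$ and all $1\le M\le N^{\mu_1}$,
\[
\cE_N(M)\ \ge\ c\,\Lambda^{-2}e_N(M\Lambda^7)\ \ge\ \Lambda^{-C}e_N(M).
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\beta<1$ and $M=N^\mu$ with $\mu_0<\mu<\mu_1$. Uniformly over $\cH(\beta,L)$, the band \eqref{eq:band} has the following properties. With high probability, $\curv(\cC)\le M$ and
\[
\uc(x)-\lc(x)=(2q_\alpha+o(1))\,s(x)/\sqrt N\quad\text{uniformly in }x\in[0,1].
\]
Its coverage error is $\tO(e_N(M))$ if $\mu\le\mu_*$. If $\mu>\mu_*$, it is
\begin{equation}\label{eq:upper}
\tO\big(e_N(M)+N^{(1-2\beta)/(1+2\beta)}M^{-2}\big).
\end{equation}
\end{theorem}

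\begin{corollary}[Sharpness]\label{cor:sharp}
Let $0<\beta<1$ and $L\ge L_0(\beta)$, let $W$ be large enough, and let $M=N^\mu$ with $\mu_0<\mu<\mu_1$. If $\beta\le0.72$, or if $e_N(M)\ge N^{-1/3}$, then
\[
\Lambda^{-C}e_N(M)\le\cE_N(M)\le\Lambda^Ce_N(M).
\]
\end{corollary}

\begin{proof}
We only need to compare the two terms in \eqref{eq:upper}. At $\mu_*$ the second term equals $N^{-1/(2\beta+1)}=e_N(M)^2\le N^{-1/3}$, and it decreases in $\mu$. This settles the case $e_N(M)\ge N^{-1/3}$. At $\mu_1$ it is at most $e_N(M)=N^{-1/2}$ exactly when $6\beta^2\le3\beta+1$, which holds for $\beta\le0.72$. Both exponents are affine on $[\mu_*,\mu_1]$, so the first term then dominates on the whole interval.
\end{proof}

For example, take $\beta=1/2$, one of the values simulated in \cite{POI}. Up to logarithms, the optimal error is $N^{-(1+2\mu)/6}$ for $1/6<\mu\le1/4$, and it is $N^{1/2-3\mu}$ for $1/4\le\mu<1/3$.

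\begin{remark}[Smaller curvature]
If $0\le\mu<\mu_0$, no band satisfying \eqref{eq:admissible} is valid on the class. Put $h=M^{-1/(1-\beta)}/2$. For $L\ge L_0(\beta)$, the class contains a pair whose map is the identity plus a smooth bump of height $h^{1+\beta}$ and radius $h$. Suppose that a band of curvature at most $M$ and width at most $W/\sqrt N$ contains this map. Taking second differences gives $2h^{1+\beta}\le Mh^2+2W/\sqrt N$, which fails for large $N$. The coverage is therefore at most $(1-\alpha)/2+1/N$.
\end{remark}

\subsection{Consequences for the Kernel Band}

\begin{theorem}[Kernel band]\label{thm:kernel}
Let $L\ge L_0(\beta)$.
\begin{enumerate}
\item[(i)] Let $1/2\le\beta<1$ and $r=N^{-1/(2\beta+1)}$, and use the bootstrap critical value in \eqref{eq:kernelband}. Uniformly over $\cH(\beta,L)$, the coverage error is $\tO(N^{-1/(4\beta+2)})$. With high probability, $\hat q\le C$ and the curvature is $\tO(N^{\mu_*})$.
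\item[(ii)] Let $\beta>0$ and $r=N^{-b}$ with $0<b\le1/2$. Assume either that $b<1/(2\beta+1)$, or that $b=1/(2\beta+1)$ and $\beta<1$. Let $\hat q\ge0$ be any statistic, possibly randomized, with $\Pr(\hat q>W)\le(1-\alpha)/4$ on $\cH(\beta,L)$. Then the worst-case coverage error of \eqref{eq:kernelband} over $\cH(\beta,L)$ is at least $\Lambda^{-C}\sqrt r$.
\end{enumerate}
\end{theorem}

Thus, for $1/2\le\beta<1$, the first-order bootstrap of \cite{POI} already has the best worst-case exponent. By Theorem~\ref{thm:lower}, changing the center or the width function does not help either, unless the curvature grows by more than a logarithmic factor. For $\beta\ge1$ and the bandwidth of \cite{POI}, part (ii) gives the lower bound $\Lambda^{-C}N^{-1/(4\beta+2)}$ over the classes of any smoothness $\beta'<\beta$.

\subsection{Proof Outline}

\subsubsection{Lower Bound}

We add to the map a ripple made of cells of length $h$ with independent heights $\delta\theta_l$. Two laws for $\theta_l$ share about $2\log N$ moments, but their maxima differ by about $\Lambda^{-2}$. The resulting mixtures are indistinguishable if $\delta\le\sqrt{h/N}$, and they stay in the H\"older class if $\delta\le h^{1+\beta}$. If $\delta\gg Mh^2$, a smooth band contains the map essentially when it contains the envelope of the ripple. The two mixtures then have coverage probabilities that differ by order $\sqrt N\delta/\Lambda^2$. Maximizing $\sqrt N\delta$ under the three constraints gives $e_N(M)$.

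\subsubsection{Upper Bound}

Tooth $i$ is crossed exactly when $t_i<\tau_i(u_i)$, where
\begin{equation}\label{eq:tau}
\tau_i(x)=\sup_{u\in\cU}\big\{\eps_ig(u)-\bar M(u-x)^2/2\big\}.
\end{equation}
In Case I, the scan statistic differs from a centered statistic by an amount controlled by a second difference of $\tau_i$. This is small on average over $u_i$. In Case II, the mean of the statistic is about $\tau_i(u_i)-\eps_ig(u_i)$. Smoothing $g$ at scale $h$ changes this by $\tO(h^{1+\beta})$ and makes its average over $u_i$ essentially quadratic in the derivative. The term $A_i$ cancels that quadratic. It enters $\Psi_i$ linearly, so its noise does not affect the coverage.

\section{Conclusion}\label{sec:conclusion}

For H\"older exponents below one, the curvature of a root-$N$ band limits the accuracy of its coverage. For $1/2\le\beta<1$, the Gaussian kernel band is as accurate as its curvature allows, up to logarithms.

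Our bounds do not always match. For $0.72<\beta<1$, we have not shown that the lower bound is attained throughout the range where it is below $N^{-1/3}$. We have not determined the powers of the logarithms. For $\beta\ge1$ we have only the lower bound of Theorem~\ref{thm:kernel}(ii). The band \eqref{eq:band} is randomized and uses $\beta$. It serves to show that the lower bound is sharp, and we make no claim about its behavior in small samples.

\appendix

\section{Mathematical Tools}

We use four standard facts.

\medskip\noindent\textbf{(T1) Empirical measures of intervals.} Let $\tilde P$ be the empirical measure of $n_0\le N$ independent observations from a law $P$ on $\R$. By Bernstein's inequality and a union bound, with high probability all intervals $I$ satisfy
\[
|\tilde P(I)-P(I)|\le C\big(\sqrt{P(I)\Lambda/n_0}+\Lambda/n_0\big).
\]
Suppose that $P$ has a bounded density and $n_0r\ge\Lambda$. Integration by parts then shows that the $j$th derivative of a density estimator with bandwidth $r$ and kernel $K$, or the Gaussian kernel, is uniformly within $Cr^{-j}\sqrt{\Lambda/(n_0r)}$ of its mean. For $K$, this holds locally wherever the density is bounded.

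\medskip\noindent\textbf{(T2) Gaussian comparison.} Let $\Xi\in\R^k$ be a sum of at most $N$ independent centered vectors with entries bounded by $CN^{-1/2}$, and let $\Gamma$ be a centered Gaussian vector. Suppose that their covariances differ entrywise by at most $\vartheta$. If the partial derivatives of $f$ of orders two and three are bounded by $B$, then
\[
|\E f(\Xi)-\E f(\Gamma)|\le CBk^3(N^{-1/2}+\vartheta).
\]
This follows from Lindeberg's replacement argument and Gaussian interpolation. For two centered Gaussian vectors, the term $N^{-1/2}$ is absent.

\medskip\noindent\textbf{(T3) Strong approximation \cite{KMT}.} The empirical distribution function $\tilde F$ of $n_0\asymp N$ observations from $F$ can be coupled with a Brownian bridge $\mathbb G$ so that $\|\sqrt{n_0}(\tilde F-F)-\mathbb G\circ F\|\le C\Lambda/\sqrt N$ with high probability.

\medskip\noindent\textbf{(T4) Anti-concentration \cite{CCK}.} Let $\Gamma$ be a bounded separable centered Gaussian process with unit variances. Then $\Pr(|\|\Gamma\|-x|\le\vartheta)\le4\vartheta(1+\E\|\Gamma\|)$ for all $x$ and all $\vartheta>0$.

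\medskip
The last tool is the conservation of energy for Burgers' equation before shocks form.

\begin{lemma}\label{lem:energy}
Let $\varphi$ be smooth on a compact interval $\cU$, with $\|\varphi''\|\le\bar M/2$, and put $\varphi_t(x)=\sup_{u\in\cU}\{\varphi(u)-(u-x)^2/(2t)\}$. Let $w$ be Lipschitz and supported in $\cU$ at distance more than $2\|\varphi'\|/\bar M$ from its endpoints. Then
\[
\Big|\int w\Big(\varphi_{1/\bar M}-\varphi-\frac{\varphi'^2}{2\bar M}\Big)\Big|\le\frac{\|\varphi'\|^3}{6\bar M^2}\int|w'| .
\]
\end{lemma}

\begin{proof}
For $t\le1/\bar M$ and $x$ near the support of $w$, the maximizer is the unique solution of $u=x+t\varphi'(u)$, and it is smooth in $(x,t)$. Put $v=\partial_x\varphi_t=\varphi'(u)$. Then $\partial_t\varphi_t=v^2/2$, and hence $\partial_tv=v\,\partial_xv$. For $I(t)=\int w\varphi_t$ we get $I'(t)=\int wv^2/2$ and
\[
I''(t)=\int wv^2\partial_xv=-\frac13\int w'v^3 .
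\]
Taylor's formula at $t=0$, where $\varphi_0=\varphi$, gives the claim.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:lower}}

Fix the following smooth, compactly supported functions:
\begin{itemize}
\item a density $f_0$ equal to $1/8$ on $[-2,3]$;
\item $\chi_0$, supported in $[-1,2]$ and equal to $1$ on $[0,1]$;
\item $\chi_1$, supported in $(0,1)$, with $0\le\chi_1\le1=\chi_1(1/2)$;
\item $\psi$, supported in $(0,1)$, with maximum $1$ and minimum $-1$.
\end{itemize}
Let $1/h$ be an integer, $\psi_l(x)=\psi(x/h-l+1)$, and $H=8W/(1-\alpha)$. For $t=(t_0,t_1)\in[-H,H]^2$ and $\theta\in[-1,1]^{1/h}$, put
\[
g_{t,\theta}=\frac{t_0\chi_0+t_1\chi_1}{\sqrt N}+\delta\chi_1\sum_l\theta_l\psi_l,\qquad
f_P=f_0\,(1+g_{t,\theta}'),\qquad f_Q=f_0 .
\]
Denote this family of pairs by $\cP(h,\delta)$. Its OT maps are $T_0=\id+g_{t,\theta}$.

\begin{proposition}\label{prop:local}
Let $\beta>0$, $L\ge L_0(\beta)$, $M\ge N^{-1/2}$ and $1/h\in\{1,\dots,N\}$. Suppose that
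\begin{equation}\label{eq:constraints}
Mh^2\Lambda^7\le\delta\le\min\{\sqrt{h/N},\,h^{1+\beta}\}.
\end{equation}
Then $\cP(h,\delta)\subset\cH(\beta,L)$ for large $N$. Every band that satisfies \eqref{eq:admissible} on $\cP(h,\delta)$ has worst-case coverage error at least $c\sqrt N\delta/\Lambda^2-C/N$ on $\cP(h,\delta)$.
\end{proposition}

\begin{proof}
The assumptions imply $h^{3/2}\le\Lambda^{-7}$. Hence $\|g_{t,\theta}'\|\to0$ and $\|g'_{t,\theta}\|_{C^\beta}\le C(\beta)$, which gives the inclusion. Let $\cE$ be the worst-case coverage error on the family. Since $\sqrt N\delta\to0$, we may assume that $\cE\le(1-\alpha)/8$.

\medskip\noindent\textbf{Step 1. Two indistinguishable mixtures.}
Let $J=\lceil\Lambda\rceil$, and let $I$ be uniform on $\{0,\dots,2J-1\}$. Let $\pi_0$ be the law of $\cos(\pi(I+1/2)/J)$, and let $\pi_1$ be the law of $\cos(\pi I/J)$. The average of a trigonometric polynomial of degree less than $2J$ over $2J$ equally spaced angles does not depend on their phase. So $\pi_0$ and $\pi_1$ have the same moments of all orders less than $2J$. Moreover, $\pi_1(\{-1,1\})=1/J$, while $\pi_0$ is supported on $[-1+J^{-2},1-J^{-2}]$.

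Let $\Pr_{0,t}$ and $\Pr_{1,t}$ be the laws of the data, including any randomization, when the $\theta_l$ are drawn independently from $\pi_0$ and $\pi_1$ respectively. The masses of the cells $[(l-1)h,lh]$ do not depend on $\theta$. Given the assignment of observations to cells, the cells are independent under both mixtures. The $n_l$ observations in cell $l$ have likelihood ratio
\[
\prod_i\big(1+\theta_l\phi_l(X_i)\big)=\sum_j\theta_l^j\,\mathsf e_j,\qquad
\phi_l=\frac{\delta(\chi_1\psi_l)'}{1+g_{t,0}'},
\]
with respect to $\theta_l=0$. Here $\mathsf e_j$ is the $j$th elementary symmetric polynomial in the $\phi_l(X_i)$. Under $\theta_l=0$ these variables are independent, centered, and bounded by $C\delta/h$. Therefore
\[
\E\,\mathsf e_j^2\le\E\binom{n_l}j\Big(\frac{C\delta}h\Big)^{2j}\le\frac1{j!}\Big(\frac{C^2N\delta^2}h\Big)^j\le\frac{C^{2j}}{j!}.
\]
The terms with $j<2J$ cancel between the two mixtures. Summing over the cells gives
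\begin{equation}\label{eq:tv}
\mathrm{TV}(\Pr_{0,t},\Pr_{1,t})\le\frac1h\sum_{j\ge2J}\frac{C^j}{\sqrt{j!}}\le\frac1N .
\end{equation}

\medskip\noindent\textbf{Step 2. A smooth band reacts only to the envelope.}
Let $\Omega_t(d,\eta)$ be the event that
\[
\lc-\eta\le\id+g_{t,0}-d\chi_1\quad\text{and}\quad\id+g_{t,0}+d\chi_1\le\uc+\eta\quad\text{on }[0,1].
\]
This event does not involve $\theta$. Put $\delta_0=(1-J^{-2})\delta$. Under $\pi_0$, the event $\Omega_t(\delta_0,0)$ implies coverage, so
\begin{equation}\label{eq:cov0}
\Pr_{0,t}(\Omega_t(\delta_0,0))\le1-\alpha+\cE .
\end{equation}

Under $\pi_1$, with probability at least $1-1/N$, every run of $\lceil2J\Lambda\rceil$ cells contains one with $|\theta_l|=1$. In that case $T_0$ meets each of the two curves $\id+g_{t,0}\pm\delta\chi_1$ on a set that contains $0$ and $1$ and has gaps of length at most $Ch\Lambda^2$. These curves have second derivatives bounded by $CN^{-1/2}\le CM$. A function whose second derivative is bounded by $B$, and which is nonnegative at both ends of an interval of length $\ell$, is at least $-B\ell^2/8$ on that interval. Hence coverage and $\curv(\cC)\le M$ together imply $\Omega_t(\delta,\eta)$, where
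\[
\eta=CMh^2\Lambda^4\le C\delta/\Lambda^3 .
\]
By \eqref{eq:admissible} and \eqref{eq:tv},
\begin{equation}\label{eq:cov1}
\Pr_{0,t}(\Omega_t(\delta,\eta))\ge1-\alpha-\cE-3/N .
\end{equation}

\medskip\noindent\textbf{Step 3. Removing the slack $\eta$.}
From now on, draw $t$ uniformly from $[-H,H]^2$ and the data $\omega$ from $\Pr_{0,t}$. Write $\bar\Pr$ for the joint law, and drop the subscript from $\Omega_t$. Let $p_t(\omega)>0$ be the density of $\Pr_{0,t}$ with respect to the law of the data when $f_P=f_0$.

For fixed $\theta$, the Fisher information of the sample about $t$ is bounded by a constant. So is the $\chi^2$-divergence between any two values of $t$. Mixing over $\theta$ preserves both bounds. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:score}
\E_{0,t}|\nabla\log p_{t'}|\le C\qquad\text{for all }t,t'\in[-H,H]^2 .
\end{equation}
Taking $t'=t$ and integrating over $t_0$ shows that $\int\sup_{t_0}p_t(\omega)\,d\omega\le C$ for each $t_1$.

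For fixed $(t_1,\omega)$, the values of $t_0$ in $\Omega(\delta,\eta)\setminus\Omega(\delta,0)$ form a set of length at most $2\sqrt N\eta$, because $\chi_0=1$ on $[0,1]$. Therefore
\begin{equation}\label{eq:slack}
\bar\Pr\big(\Omega(\delta,\eta)\setminus\Omega(\delta,0)\big)\le C\sqrt N\eta\le C\sqrt N\delta/\Lambda^3 .
\end{equation}

\medskip\noindent\textbf{Step 4. The two envelopes are covered with different probabilities.}
By \eqref{eq:score} and Markov's inequality, there is a constant $C_1$ such that $t_1\mapsto\log p_t(\omega)$ has total variation at most $C_1$ on $[-H,H]$, except with $\bar\Pr$-probability $(1-\alpha)/8$. Call $(t_0,\omega)$ \emph{good} if three conditions hold: this variation bound; $\|\uc-\lc\|\le W/\sqrt N$; and $\Omega(\delta,0)$ for some $t_1$ with $|t_1|\le H-W$. By \eqref{eq:cov1}, \eqref{eq:slack} and \eqref{eq:admissible},
\[
\bar\Pr(\text{good})\ge(1-\alpha)\Big(1-\frac18-\frac18-\frac12-\frac18\Big)-o(1)\ge c .
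\]

Fix a good $(t_0,\omega)$. There are numbers $t_-$ and $t_+$ such that, for every $d\ge0$, the event $\Omega(d,0)$ holds exactly when
\[
t_-+\sqrt Nd\le t_1\le t_+-\sqrt Nd .
\]
Evaluating the band at $x=1/2$ shows that $t_+-t_-\le W$. For $d=\delta$ the displayed interval meets $[-H+W,H-W]$. Hence $(t_+-\sqrt N\delta,\ t_+-\sqrt N\delta_0]$ lies in $[-H,H]$ and in $\Omega(\delta_0,0)\setminus\Omega(\delta,0)$. The conditional density of $t_1$ is at least $e^{-C_1}/(2H)$. It follows that
\begin{equation}\label{eq:gap}
\bar\Pr(\Omega(\delta_0,0))-\bar\Pr(\Omega(\delta,0))\ge c\sqrt N\delta/J^2 .
\end{equation}
Combining \eqref{eq:cov0}, \eqref{eq:cov1}, \eqref{eq:slack} and \eqref{eq:gap} gives
\[
2\cE+3/N\ge c\sqrt N\delta/\Lambda^2-C\sqrt N\delta/\Lambda^3 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M'=M\Lambda^7$. Let $h$ be the largest reciprocal of an integer that is at most $\min\{(NM'^2)^{-1/3},M'^{-1/(1-\beta)}\}$, and let $\delta=M'h^2$. Then \eqref{eq:constraints} holds, $h\ge1/N$, and $\sqrt N\delta\ge e_N(M')/4$. Apply Proposition~\ref{prop:local}. The term $C/N$ is negligible because $e_N(M')\ge\Lambda^{-C}N^{-1/2}$.
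\end{proof}

\section{Full Proof of Theorem~\ref{thm:upper}}

We use the notation of Section~\ref{sec:method}. The choice of $r$ and the condition $\mu>\mu_0$ give
\begin{equation}\label{eq:scales}
(Nr)^{-1/2}\le r^\beta,\qquad r^{\beta-1}\le M/\Lambda^3,\qquad r^{1+\beta}\le N^{-1/2-c}.
\end{equation}

\medskip\noindent\textbf{Step 1. The pilot estimates.}
By (T1) and \eqref{eq:scales}, with high probability each pilot estimate $\bar F$, with density $\bar f$, satisfies
\[
\|\bar F-F\|=\tO(N^{-1/2}),\qquad\|\bar f-f\|\le C\Lambda r^\beta,\qquad\|\bar f'\|\le C\Lambda r^{\beta-1}\le\bar M .
\]
The last two bounds imply $[\bar f]_\beta\le C\Lambda$. The bias of $\bar F$ is $O(r^{1+\beta})$, so (T1) also shows that $\bar F-F$ oscillates by $O(N^{-1/2-c})$ on intervals of length $O(N^{-1/4})$. We condition on such a pilot sample for the rest of the proof.

Let $G_P,G_Q$ be the distribution functions of the transformed observations. On a neighborhood of $\cU$ of fixed size, $G_P=F_P\circ\bar F_P^{-1}$, $G_Q=F_Q\circ\bar F_Q^{-1}$ and $G_Q\circ(\id+g)=G_P$. There, each $e\in\{G_P-\id,\,G_Q-\id,\,g\}$ satisfies
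\begin{equation}\label{eq:pilot}
\|e\|=\tO(N^{-1/2}),\qquad\|e'\|\le C\Lambda r^\beta,\qquad[e']_\beta\le C\Lambda .
\end{equation}

Write $t_i^*=\tau_i(u_i)$, and let $u_i^*$ be the smallest maximizer in \eqref{eq:tau} at $x=u_i$. By \eqref{eq:pilot},
\begin{equation}\label{eq:contact}
|u_i^*-u_i|=\tO(r^\beta/M),\qquad0\le t_i^*-\eps_ig(u_i)=\tO(r^{2\beta}/M).
\end{equation}
By \eqref{eq:scales}, the first of these quantities is both $\tO(r)$ and $o(R)$.

The number $z$ is the $(1-\alpha)$-quantile of $\max_i\{\eps_iZ(u_i)+\lambda\zeta_i\}$, where the $\zeta_i$ are independent logistic variables. This maximum differs from $\sup_{[0,1]}|Z\circ F_P|$ by $o(1)$ in probability, uniformly over the class. The distribution function of the latter is continuous and strictly increasing on $(0,\infty)$. It depends continuously on $(F_P(0),F_P(1))$, which ranges over a compact set. Hence $z=q_\alpha+o(1)$ uniformly, and $c\le z\le C$.

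\medskip\noindent\textbf{Step 2. The main and auxiliary parts.}
Let $\xi(u)=\tilde G_Q(u+g(u))-\tilde G_P(u)$. By (T1) and Step 1, the following hold with high probability, for $u,u'\in\cU$ and for $t'\le t$ of size $O(N^{-1/4})$:
\begin{align}
|\xi(u)-\xi(u')|&\le C\sqrt{\Lambda|u-u'|/N}+C\Lambda/N,\label{eq:mod}\\
D_i(u,t)-D_i(u,t')&\ge(t-t')/4-C\Lambda/N,\label{eq:growth}\\
D_i(u,t)&=t-\eps_i\check g(u')+O(N^{-1/2-c})\quad\text{if }|u-u'|=O(N^{-1/4}).\label{eq:lin}
\end{align}
The last line holds because $\tilde G_P-\id$ and $\tilde G_Q-\id$ oscillate by $O(N^{-1/2-c})$ on intervals of length $O(N^{-1/4})$. It implies that $\xi=g-\check g+O(N^{-1/2-c})$. We also have $\|\check g^{(j)}\|=\tO(N^{-1/2+j/4})$ for $j=0,1,2$.

In Case II we have $h\le r=N^{-1/(2\beta+1)}$, so $r^\beta\le(Nh)^{-1/2}$. By (T1), each auxiliary estimator satisfies $|\hat\phi-1|+h|\hat\phi'|=\tO((Nh)^{-1/2})$ on $\cU$ with high probability. Hence $|A_i|+h|A_i'|=\tO(N^{-1}h^{-\beta})$. The condition $\mu<\mu_1$ gives $Nh^{1+\beta}\ge N^c$. Since $\beta<1$, it also gives $\sqrt Nh^\beta\ge N^c$. Therefore, in both cases and with high probability,
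\begin{equation}\label{eq:a}
|a_i(t)|\le N^{-c},\qquad|a_i'(t)|\le N^{1/2-c}\qquad\text{for }|t|\le N^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 3. Width, curvature, and reduction to the teeth.}
Since $\Phi'=\Phi(1-\Phi)$, \eqref{eq:a} shows that $\Psi_i$ is within a factor $2$ of $\Phi(S_i)$, and $1-\Psi_i$ within a factor $2$ of $1-\Phi(S_i)$. With high probability all $V_i$ lie in $[N^{-5},1-N^{-5}]$. Then $\Psi_i<V_i$ where $S_i\le-6\Lambda$, and $\Psi_i>V_i$ where $S_i\ge6\Lambda$. By \eqref{eq:lin} and $R\le N^{-1/4}$,
\begin{equation}\label{eq:level}
t_i=\eps_i\check g(u_i)+z\sigma(u_i)/\sqrt\nu+O(\Lambda^{-2}N^{-1/2}).
\end{equation}

The intervals $|u-u_i|\le2R$ are disjoint. On the $i$th one, $t_i+p_i-b^0_{\eps_i}$ is of size $O(\Lambda^{-1}N^{-1/2})=O(\bar MR^2)$. Its second derivative is $O(\bar M)$, so its first derivative is $O(\bar MR)$. Consequently,
\[
\|b_\eps''\|\le C\bar M,\qquad\|b'_\eps\|=o(1),\qquad b_{+1}+b_{-1}=(2z+o(1))\,\sigma/\sqrt\nu .
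\]
The chain rule in \eqref{eq:band} gives $\curv(\cC)\le C\bar M\le M$. The mean value theorem gives the stated width.

If $t_i<t_i^*$ for some $i$, the band fails at $u_i^*$, where $b_{\eps_i}=t_i+p_i$. Conversely, suppose that $t_i\ge t_i^*$ for all $i$. Then $\eps_ig(u_i)\le t_i$, and \eqref{eq:level} gives
\[
\eps_i\xi(u_i)\le z\sigma(u_i)/\sqrt\nu+O(\Lambda^{-2}N^{-1/2}).
\]
Each point of $\cU$ is within $2/k$ of a tooth of each sign. By \eqref{eq:mod}, $|\xi|\le z\sigma/\sqrt\nu+O(\Lambda^{-3/2}N^{-1/2})$ on $\cU$, so $\eps g\le b_\eps^0$ for both signs. At each point, $b_\eps$ is a convex combination of $b_\eps^0$ and a parabola that lies above $\eps g$. So the band covers $T_0$. We conclude that
\[
\Pr(T_0\in\cC)=\Pr(t_i\ge t_i^*\text{ for all }i)+O(1/N).
\]

\medskip\noindent\textbf{Step 4. The law of the levels.}
Given the data and $\mathbf u$, the events $\{t_i<t_i^*\}$ are independent. On the events of Step 2, their probabilities are $\sup\{\Psi_i(t):-N^{-1/4}\le t<t_i^*\}$. In Case I, $\Psi_i$ is nondecreasing. In Case II it is nearly so, as we now check.

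Let $t'<t$ lie in $[-N^{-1/4},N^{-1/4}]$, and write $S,S',a,a'$ for the values of $S_i$ and $a_i$ at $t$ and $t'$. Since $|\Phi''|\le\Phi'$,
\begin{align*}
\Psi_i(t)-\Psi_i(t')&=\int_{S'}^{S}(\Phi'-a\Phi'')-(a-a')\Phi'(S')\\
&\ge\Phi'(S')\Big\{\tfrac14\min(S-S',1)-|a-a'|\Big\}.
\end{align*}
By \eqref{eq:growth} and \eqref{eq:a}, $|a-a'|\le CN^{-c}\min(S-S',1)+\tO(N^{-1/2})$. So $\Psi_i(t')\le\Psi_i(t)+\tO(N^{-1/2})$.

In both cases the jumps of $\Psi_i$ are $\tO(N^{-1/2})$. Set $a_i$ equal to zero whenever \eqref{eq:a} fails for that $i$, so that $0\le\Psi_i(t_i^*)\le1$ always. Then
\begin{equation}\label{eq:product}
\Pr(T_0\in\cC)=\E\prod_{i=1}^k\big(1-\Psi_i(t_i^*)\big)+\tO(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 5. Coverage in Case I.}
Put $\ell=(N\bar M^2)^{-1/3}$ and $y_i=t_i^*+p_i-\eps_ig$. Then $y_i\ge0$ and $y_i(u_i^*)=0$. By \eqref{eq:mod}, \eqref{eq:growth} and the inequality of arithmetic and geometric means,
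\begin{align*}
0\le\eps_i\xi(u_i^*)-D_i(t_i^*)
&\le\sup_{u\in\cU}\Big\{C\sqrt{\Lambda|u-u_i^*|/N}-\tfrac14y_i(u)\Big\}+\frac{C\Lambda}N\\
&\le\frac14\sup_{u\in\cU}\big\{\bar M\ell|u-u_i^*|-y_i(u)\big\}+C\Lambda\bar M\ell^2 .
\end{align*}
The last supremum is the larger of the two nonnegative numbers $\sup_u\{\pm\bar M\ell(u-u_i^*)-y_i(u)\}$. Expanding the square in \eqref{eq:tau} shows that their sum equals
\[
\tau_i(u_i+\ell)+\tau_i(u_i-\ell)-2\tau_i(u_i)+\bar M\ell^2 .
\]
Average this over $u_i\sim w_i$, moving the second difference onto $w_i$. The result is at most $\ell^2\|g\|\int|w_i''|+\bar M\ell^2\le2\bar M\ell^2$. So we may replace $D_i(t_i^*)$ by $\eps_i\xi(u_i^*)$ in \eqref{eq:product}, at a cost of
\[
\tO(\sqrt N\bar M\ell^2)=\tO\big((NM^2)^{-1/6}\big).
\]

Given $\mathbf u$, the points $u_i^*$ are not random, and the vector $(\sqrt\nu\,\xi(u_i^*)/\sigma(u_i))_i$ is centered. By \eqref{eq:pilot} and \eqref{eq:contact}, its covariance is within $\tO(r+N^{-1/2})$ of that of $(Z(u_i))_i$. By (T2),
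\[
\Pr(T_0\in\cC)=\E_{\mathbf u}\Pi_{\mathbf u}(0)+\tO\big(e_N(M)+r\big).
\]
The first term equals $1-\alpha$. Finally, $r\le N^{-1/(2+2\beta)}\le N^{-1/(4\beta+2)}\le e_N(M)$. This proves the theorem in Case I.

\medskip\noindent\textbf{Step 6. The mean of the correction in Case II.}
Now $r^{2\beta+1}=1/N$, so \eqref{eq:scales} gives $r^{3\beta}/M\le1/N$. Put $g_h=K_h*g$. The two factors in $A_i$ are independent, and each has conditional mean
\[
(K_h*G_P')(u_i)-(K_h*G_Q')(u_i+\eps_it_i^*)
\]
at $t=t_i^*$. We claim that this mean equals $g_h'(u_i)+\tO(r^{2\beta})$.

First, $K_h*G_Q'$ has Lipschitz constant $\tO(M)$. By \eqref{eq:contact}, replacing $\eps_it_i^*$ by $g(u_i)$ therefore costs $\tO(r^{2\beta})$. Second, differentiating $G_Q\circ(\id+g)=G_P$ gives
\[
g'=(G_P'-1)-(1+g')\cdot(G_Q'-1)\circ(\id+g).
\]
Evaluate this at $u_i+v$ and integrate against $K_h(v)\,dv$. In the last term, substitute $v'=v+g(u_i+v)-g(u_i)$. Since $|v'-v|=\tO(hr^\beta)$ for $|v|\le2h$, and $|G_Q'-1|=\tO(r^\beta)$, replacing $K_h(v)$ by $K_h(v')$ costs $\tO(r^{2\beta})$. This proves the claim. Squaring gives
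\begin{equation}\label{eq:meanA}
\E[A_i(t_i^*)\mid\mathbf u]=\frac{g_h'(u_i)^2}{2\bar M}+\tO(1/N).
\end{equation}
Also, since $G_Q'=1+\tO(r^\beta)$, \eqref{eq:contact} gives
\begin{equation}\label{eq:meanD}
\E[D_i(t_i^*)\mid\mathbf u]=\tau_i(u_i)-\eps_ig(u_i)+\tO(1/N).
\end{equation}

\medskip\noindent\textbf{Step 7. Coverage in Case II.}
Put $\Delta=\sqrt Nr^{2\beta}/M$, so that $\Delta^2=N^{(1-2\beta)/(1+2\beta)}M^{-2}$. Given $\mathbf u$, the variables $a_i(t_i^*)$ are independent of each other and of the main parts. The product in \eqref{eq:product} is affine in each of them, so we may replace each by its conditional mean $\bar a_i$. The truncation in Step 4 changes this mean by $O(1/N)$, because $|a_i|\le N^3$ always. Since $\bar a_i=\tO(\Delta)$,
\[
1-\Phi(S_i)+\bar a_i\Phi'(S_i)=\Phi(\bar a_i-S_i)+\tO(\Delta^2).
\]
The conditional covariance of $(\sqrt\nu D_i(t_i^*)/\sigma(u_i))_i$ is within $\tO(N^{-1/2})$ of that of $(\eps_iZ(u_i))_i$. By (T2), \eqref{eq:meanA} and \eqref{eq:meanD},
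\[
\Pr(T_0\in\cC)=\E_{\mathbf u}\Pi_{\mathbf u}(d)+\tO(\Delta^2+N^{-1/2}),\qquad
d_i=\frac{\sqrt\nu}{\sigma(u_i)}\Big(\tau_i-\eps_ig-\frac{g_h'^2}{2\bar M}\Big)(u_i).
\]
Each $d_i$ is $\tO(\Delta)$, so
\[
\Pi_{\mathbf u}(d)=\Pi_{\mathbf u}(0)+\sum_id_i\,\partial_{d_i}\Pi_{\mathbf u}(0)+\tO(\Delta^2).
\]

It remains to bound the mean of the linear terms. Fix $i$ and the points $u_j$ with $j\ne i$, and put $w(u_i)=w_i(u_i)\,\partial_{d_i}\Pi_{\mathbf u}(0)/\sigma(u_i)$. By the Gaussian case of (T2), both $w$ and its Lipschitz constant are $\tO(1)$. By \eqref{eq:pilot},
\[
\|g-g_h\|\le C\Lambda h^{1+\beta},\qquad\|g_h''\|\le C\Lambda h^{\beta-1}\le\bar M/2 .
\]
Replacing $g$ by $g_h$ in \eqref{eq:tau} changes $\tau_i$ by at most $\|g-g_h\|$. Lemma~\ref{lem:energy}, applied with $\varphi=\eps_ig_h$, now gives
\[
\int w\Big(\tau_i-\eps_ig-\frac{g_h'^2}{2\bar M}\Big)=\tO\Big(h^{1+\beta}+\frac{r^{3\beta}}{M^2}\Big)=\tO(h^{1+\beta}).
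\]
The linear terms therefore contribute $\tO(\sqrt Nh^{1+\beta})=\tO(e_N(M))$. Since $\E_{\mathbf u}\Pi_{\mathbf u}(0)=1-\alpha$ and $N^{-1/2}\le e_N(M)$, this proves \eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{thm:kernel}}

\begin{proof}[Proof of (i)]
Put $\rho=\sqrt r=N^{-1/(4\beta+2)}$. Since $\beta\ge1/2$, we have $r^\beta\le\rho$ and $N^{-\beta/2}\le N^{-1/4}\le\rho$.

We first linearize the map. Let $F_P+e_P$ and $F_Q+e_Q$ be distribution functions with $\|e_P\|+\|e_Q\|=\tO(N^{-1/2})$. Suppose that $e_Q$ oscillates by $\tO(\rho N^{-1/2})$ on intervals of length $\tO(N^{-1/2})$. For $x\in[0,1]$ and $|y-T_0(x)|=\tO(N^{-1/2})$,
\[
(F_Q+e_Q)(y)-(F_P+e_P)(x)=f_Q(T_0(x))(y-T_0(x))+e_Q(T_0(x))-e_P(x)+\tO(\rho N^{-1/2}).
\]
The left side is monotone in $y$. Locating its change of sign gives
\begin{equation}\label{eq:bahadur}
(F_Q+e_Q)^{-1}\circ(F_P+e_P)-T_0=\frac{e_P-e_Q\circ T_0}{f_Q\circ T_0}+\tO(\rho N^{-1/2}).
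\end{equation}

By (T1), with high probability each kernel estimator $\hat F$ is within $\tO(\sqrt{r/N}+r^{1+\beta})=\tO(\rho N^{-1/2})$ of the empirical distribution function, and $\|\hat f-f\|=\tO(r^\beta)$. So \eqref{eq:bahadur} applies to $(\hat F_P,\hat F_Q)$, and $\hat s/s=1+\tO(\rho)$. By (T3), there is a coupling under which, with high probability,
\[
\sqrt N(\hat T-T_0)/\hat s=Z\circ F_P+\tO(\rho).
\]

Conditionally on the data, apply (T3) to the bootstrap samples. This produces bridges evaluated at $\hat F_P$ and $\hat F_Q$. By the modulus of continuity of the Brownian bridge, evaluating them at $F_P$ and $F_Q$ instead costs $\tO(N^{-1/4})$. Hence \eqref{eq:bahadur} also applies to the bootstrap distribution functions. Subtracting the two expansions gives
\[
\sqrt N(\hat T^*-\hat T)/\hat s=Z^*\circ F_P+\tO(\rho)
\]
with high conditional probability, where $Z^*$ is conditionally a copy of $Z$.

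By (T4), the distribution function of $\|Z\circ F_P\|$ is Lipschitz. So with high probability $\hat q$ lies between its quantiles at the levels $1-\alpha\pm\tO(\rho)$. These quantiles are deterministic and bounded, and the coverage error is $\tO(\rho)$.

Finally, (T1) gives $\|\hat f^{(j)}\|=\tO(r^{\beta-j})$ for $j=1,2$. Since $r\ge N^{-1/2}$, the chain rule bounds the curvature by $\tO(r^{\beta-1}+N^{-1/2}r^{\beta-2})=\tO(N^{\mu_*})$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $M=N^{-1/2}r^{-3/2}\Lambda^2$. For a constant $A\ge7$, let $h=1/\lceil\Lambda^A/r\rceil$ and $\delta=Mh^2\Lambda^7$. Then
\[
\frac\delta{\sqrt{h/N}}=\Big(\frac hr\Big)^{3/2}\Lambda^9\le1,\qquad
\frac\delta{h^{1+\beta}}=(Nr^{2\beta+1})^{-1/2}\Big(\frac hr\Big)^{1-\beta}\Lambda^9 .
\]
The second ratio tends to zero if $b<1/(2\beta+1)$. If $b=1/(2\beta+1)$ and $\beta<1$, it tends to zero once $A>9/(1-\beta)$. So \eqref{eq:constraints} holds.

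Consider a pair in $\cP(h,\delta)$. Recall that $f_0$ is constant on $[-2,3]$, and that the ripple has height at most $\delta\le\sqrt{r/N}$. By (T1), with high probability both density estimators satisfy
\[
|(\hat f-1/8)^{(j)}|\le Cr^{-j}\sqrt{\Lambda/(Nr)}\quad\text{on }[-1,2],\qquad j=0,1,2 .
\]
On the same event, $\|\hat T-T_0\|\le C\sqrt{\Lambda/N}$ and $c\le\hat s\le C$. Replacing $\hat q$ by $\min(\hat q,\Lambda)$ therefore changes the coverage probability by $O(1/N)$. After this replacement, the chain rule and $r\ge N^{-1/2}$ bound the curvature by
\[
C\Lambda^{1/2}N^{-1/2}r^{-3/2}+C\Lambda N^{-1/2}\big(1+\Lambda^{1/2}N^{-1/2}r^{-5/2}\big)\le M .
\]
The upper bound on $\hat s$ depends only on $\kappa$ for large $N$. So the band satisfies \eqref{eq:admissible} on $\cP(h,\delta)$ when $W$ is replaced there, and in the definition of the family, by a fixed multiple of $W$. Proposition~\ref{prop:local} gives a coverage error of at least $c\sqrt N\delta/\Lambda^2-C/N\ge\Lambda^{-C}\sqrt r$.
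\end{proof}

\end{document}
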